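# A Sampling Theorem for Planar Piecewise Constant Images with Bandlimited Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bounded piecewise constant images on $\mathbb R^2$ whose edges lie in the zero set of a real, bounded function with spectrum in a symmetric convex set $P$. We prove that, within this class, an image is determined by its Fourier transform on any neighborhood of $5P$. The image need not be periodic, it may have infinitely many regions, and its edges may cross or come arbitrarily close to one another. We then analyze a regularized form of the two-step annihilating filter method of Ongie and Jacob when the low-pass data have uniform error $\delta$. If the set where the edge curve is nearly singular is small, in a sense that allows crossings and cusps, the local $L^1$ error of the reconstruction is $O(\delta^\alpha)$ for some $\alpha>0$. The exponent and the constant do not depend on the size of the image or on its number of regions. For uniformly nonsingular edge curves $\alpha=1/2$, and this exponent is optimal. The main tool is a bandlimited function with arbitrarily prescribed signs on the arcs of the edge curve, which we construct by $L^2$ extension from its complexification.

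## 1. Introduction

Shannon's theorem recovers a signal with infinitely many degrees of freedom from data collected at a fixed rate, and its stability does not deteriorate as the signal gets longer. The finite-rate-of-innovation (FRI) framework [19] seeks similar results for signals with singularities. For point singularities, stability independent of the number of sources is known under a separation condition [3, 10]. The singularities of an image lie on curves, so those results do not apply to it.

Pan, Blu and Dragotti [17] proposed modeling edges as the zero set of a bandlimited function $\mu$. Ongie and Jacob [14] developed this model for periodic piecewise constant images. They showed that if $\mu$ has Fourier support $\Lambda_0$, then the samples in $3\Lambda_0$ determine the image, provided that the region boundaries are connected and disjoint and that each is the zero set of its own factor of $\mu$. They also introduced a two-step algorithm, which computes an edge map from the null space of a Toeplitz matrix and then solves a weighted convex problem. They left open the treatment of intersecting edges and the robustness of the method to noise and model mismatch.

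Later work covers parts of these questions. Ongie, Biswas and Jacob [13] treat nonsingular periodic edges under an incoherence condition. Their noise bound concerns the Fourier coefficients on a finite grid, and its constant grows with that grid. Lasserre and Putinar [7] and Wageringel [21] recover algebraic boundaries and supports from exact moments. Lewis [8] and Putinar [18] prove Hölder stability for binary images $1_{\{\mu>0\}}$, where $\mu$ itself serves as a dual certificate. Noise guarantees for total variation regularization of images with several gray levels [4] assume that a suitable certificate exists.

This paper gives a Shannon-type theory for the bandlimited edge model in the plane. All results use data on a band slightly larger than five times the band of $\mu$.

1. Every bounded image in the model is determined by these data, with no periodicity, separation or smoothness hypothesis (Theorem 2).
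2. With noisy data, a regularized sum-of-squares edge map is bounded below by a multiple of $|\mu|$, and is small on the edges in a mean square weighted by $|\nabla\mu|^6$. The constants depend only on the excess bandwidth (Theorem 4).
3. Under a local condition limiting the nearly singular part of the curve, the two-step method recovers the image at a Hölder rate, uniformly in the size of the image (Theorem 5). For uniformly nonsingular curves the rate is the square root of the noise level, which no method improves in exponent (Proposition 2).

To our knowledge these are the first guarantees for general amplitudes in this model that hold without periodicity, or with constants independent of the degree of the edge curve.

The proofs rest on a sign interpolation theorem (Theorem 1). It is a bandlimited, quantitative analogue of Witt's theorem [22] that every choice of signs on the ovals of a real algebraic curve is realized by a rational function. The correspondence between such signs and real line bundles is classical [5, 20]. We combine it with the Ohsawa–Takegoshi extension theorem [11, 12], whose constant does not depend on the topology of the curve or on the choice of flat bundle. Related $L^2$ methods were used for interpolation on hypersurfaces in [16].

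### 1.1 Notation

Frequencies are angular, and $D$ is the closed unit disc. A *band* is a compact convex set $K=-K\subset\mathbb R^2$. We write $B(K)$ and $PW(K)$ for the bounded and the square-integrable functions with spectrum in $K$. Put $\tau_K(y)=\max_{\xi\in K}\xi\cdot y$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. The open disc of radius $r$ about $x$ is $B_r(x)$. For a measure or function $v$, set
$$\|v\|_*=\sup_x |v|(B_1(x)).$$
For a function, this is its largest $L^1$ norm on a unit disc.

Throughout we fix a band $P\subset D$ and an excess bandwidth $0<\theta\le1$, and set
$$\Gamma=5P+4\theta D.$$
We fix a real Schwartz kernel $\varphi$ with $\widehat\varphi=1$ on $\Gamma$. We also fix a Schwartz function $w\ge0$ with spectrum in $\frac\theta2D$ and $w\ge1$ on $B_1(0)$, and write $w_x=w(\cdot-x)$. The positive constants $c,C$ may change from line to line.

## 2. Overview

### 2.1 Image model

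An *image with edge band $P$* is a real $f\in L^\infty(\mathbb R^2)$ that is locally constant outside $Z=\{\mu=0\}$, for some real, nonzero $\mu\in B(P)$. We call $\mu$ an *edge function* and normalize $\|\mu\|_\infty\le1$. By Bernstein's inequality, all derivatives of $\mu$ along unit vectors are then bounded by $1$. Complex amplitudes are handled by treating real and imaginary parts separately.

Since $\mu$ is analytic, $Z$ has locally finite length. Hence $\nabla f$ is a measure carried by $Z$ and dominated by $2\|f\|_\infty$ times arclength [1, Prop. 4.4]. This gives the annihilation relation
$$\mu\nabla f=0. \tag{1}$$
Where $\nabla\mu\ne0$ we have $\nabla f=J\,\frac{\nabla\mu}{|\nabla\mu|}\,ds$. The jump $J$ is constant on each connected component of $Z\cap\{\nabla\mu\ne0\}$. It may vanish on some components, so corners and T-junctions are allowed.

The data are a function $b$ with
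$$\|b-\varphi*f\|_\infty\le\delta. \tag{2}$$
This covers measurement noise. It also covers model mismatch, where the true scene is $f+f'$ with $\|\varphi*f'\|_\infty\le\delta$. If $\widehat\varphi$ has compact support, then $b$ can be obtained by interpolating noisy samples of $\varphi*f$ on a lattice finer than its Nyquist lattice.

### 2.2 Review of the periodic argument

Suppose that $\eta\nabla f$ has no low frequencies. To show that $\eta$ vanishes on the edges, Ongie and Jacob pair $\eta\nabla f$ with $\bar\eta\Psi$, where $\Psi$ is a bandlimited vector field for which $\Psi\cdot\nabla f$ has constant sign. They obtain $\Psi$ from a factorization of $\mu$ that isolates one boundary curve at a time.

Such a factorization is usually unavailable. One irreducible factor may have many ovals with unrelated jumps, and the jump along a curve may change sign at every crossing. We therefore construct a bandlimited function that follows the sign of $J$ directly.

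### 2.3 Sign interpolation on bandlimited curves

In the following result an auxiliary function $\rho$ allows additional sign changes. An *arc* is a connected component of $\{x\in\mathbb R^2:\mu=0,\ \rho\nabla\mu\neq0\}$, and may be a closed curve.

**Theorem 1.** *Let $Q\subset3D$ be a band, and let $\mu\in B(P)$ and $\rho\in B(Q)$ be real and bounded by $1$. Choose a sign $\varepsilon=\pm1$ on each arc. Then there is a real $H\in B(2P+Q+\theta D)$ such that*
$$\|H\|_\infty\le C(\theta),\qquad \varepsilon H\ge|\rho|^4|\nabla\mu|^5\quad\text{on every arc.}$$

The proof is in Appendix A. Take $\rho=1$, let $\varepsilon$ be the sign of $J$, and put $\Psi=H\nabla\mu$. This field vanishes at the singular points of $Z$, so we obtain a certificate for every image.

**Corollary 1.** *For an image $f$ with edge function $\mu\in B(P)$, there is a real field $\Psi\in B(3P+\theta D)^2$ with $\|\Psi\|_\infty\le C(\theta)$ and $\Psi\cdot\nabla f\ge|\nabla\mu|^6|\nabla f|$ as measures. For every smooth $u\ge0$ with $u,\nabla u\in L^1$,*
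$$\int u\,|\nabla\mu|^6\,|\nabla f|\le-\int f\operatorname{div}(u\Psi)\,dx. \tag{3}$$

Inequality (3) follows by integrating by parts against expanding cutoffs and applying Fatou's lemma. All remaining proofs are in Appendix B.

## 3. Unique recovery from low-pass data

### 3.1 Necessary condition

As in Prony's method, the data band must be at least twice the edge band.

**Proposition 1.** *If $P\ne\{0\}$ and $0<\lambda<2$, there are two distinct images with edge band $P$ whose Fourier transforms agree near $\lambda P$.*

### 3.2 Sufficient condition

**Theorem 2.** *Let $f$ and $g$ be images with edge band $P$, possibly with different edge functions. If $\varphi*f=\varphi*g$, then $f=g$ almost everywhere. In particular, this holds whenever $\widehat f=\widehat g$ on a neighborhood of $5P$.*

The edge functions may have singular points of any order and repeated factors. The second assertion follows from the first by taking $\theta$ small and choosing $\widehat\varphi$ supported in the given neighborhood.

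## 4. Edge set aware stability

Uniform stability requires some restriction on $\mu$. By superoscillation, $Z$ can contain arbitrarily many equally spaced lines in a unit strip. An image that alternates between $\pm1$ across these lines, and vanishes outside the strip, has arbitrarily small low-pass content.

**Definition.** Let $M\ge1$ and $0<\beta,\kappa\le1$. An edge function $\mu$ is *$(M,\beta)$-tame* if:

* **(T1)** the length of $Z\cap B_r(x)$ is at most $Mr$ for all $x$ and all $r\le1$;
* **(T2)** for $0<s\le1$, the part of $\{|\mu|+|\nabla\mu|\le s\}$ in any unit square can be covered by finitely many discs whose radii sum to at most $Ms^\beta$.

It is *$\kappa$-regular* if $|\mu|+|\nabla\mu|\ge\kappa$ everywhere.

These conditions are local, and they do not limit the size of the image or its total number of regions. A $\kappa$-regular function is tame, with $\beta=1$ and $M$ depending only on $\kappa$.

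Every periodic $\mu$ with finitely many singular zeros per period is also tame for some $M$ and $\beta$. Here (T1) follows from Crofton's formula and (T2) from the Łojasiewicz inequality. This includes all the minimal polynomials of [14], whatever their crossings, tangencies and cusps.

The next theorem shows that an arbitrary function of bounded variation is controlled by its low-pass part and by its failure to satisfy (1).

**Theorem 3.** *Let $\mu\in B(P)$ be $(M,\beta)$-tame, and let $h\in BV_{\rm loc}(\mathbb R^2)$ be real with $\|h\|_\infty\le2$. Then*
$$\|h\|_*\le C\big(\|\mu\nabla h\|_*+\|\varphi*h\|_\infty\big)^{\alpha_0},\qquad \alpha_0=\frac{\beta^2}{(5+\beta)(14+\beta)},$$
*where $C=C(\theta,\varphi,M,\beta)$. If $\mu$ is $\kappa$-regular, the inequality holds with $\alpha_0=1$ and $C=C(\theta,\varphi,\kappa)$.*

## 5. Algorithms

The following two-step method uses only $b$, the bands, the kernel and the noise level $0<\delta\le1$. It does not require $\mu$, the number of regions or a rank estimate.

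### 5.1 Step 1: Estimation of the edge map

Let $\Lambda=P+\theta D$ be the filter band and let $\Lambda'=4P+3\theta D$, so that $\Lambda+\Lambda'=\Gamma$. Define the annihilation operator $\mathcal T_b:PW(\Lambda)\to PW(\Lambda')^2$ by
$$\langle\mathcal T_b\eta,\psi\rangle=-\int b\,\operatorname{div}(\eta\bar\psi)\,dx.$$
Thus $\mathcal T_b\eta$ is the part of $\eta\nabla b$ with frequencies in $\Lambda'$. Let $\mathcal H$ be the space $PW(\Lambda)$ with the Hilbert norm
$$\|\eta\|_{\mathcal H}^2=\|\eta\|_2^2+\delta^{-2}\|\mathcal T_b\eta\|_2^2.$$
For any orthonormal basis $(\eta_i)$ of $\mathcal H$, the *edge map* is
$$m(x)=\Big(\sum_i|\eta_i(x)|^2\Big)^{1/2}=\sup_{\|\eta\|_{\mathcal H}\le1}|\eta(x)|. \tag{4}$$

This is the sum-of-squares function of [14], with the projection onto the null space replaced by $\delta^2(\mathcal T_b^*\mathcal T_b+\delta^2)^{-1}$. The same regularization appears in the reweighting step of [15] and in the Christoffel function method of [9].

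**Theorem 4.** *Let $f$ be any image with edge function $\mu\in B(P)$, and let $b$ satisfy (2). Then*
$$c\,|\mu|\le m\le C\quad\text{on }\mathbb R^2,\qquad \big\|\,m^2|\nabla\mu|^6\,\nabla f\,\big\|_*\le C\delta,$$
*where $c$ and $C$ depend only on $\theta$.*

The lower bound excludes false edges away from $Z$. The last estimate says that $m$ nearly vanishes on true edges, except where the jump or $|\nabla\mu|$ is small. Neither tameness nor a gap in the singular values of $\mathcal T_b$ is assumed.

### 5.2 Step 2: Recovery of the image

We use a localized form of the weighted total variation problem of [14]:
$$\min_{g\in BV_{\rm loc}}\|m\nabla g\|_*\quad\text{subject to}\quad\|g\|_\infty\le1,\quad\|\varphi*g-b\|_\infty\le\delta. \tag{5}$$
The minimum is taken over real $g$, and the problem is convex.

**Theorem 5.** *Let $f$ be an image with $\|f\|_\infty\le1$ and an $(M,\beta)$-tame edge function $\mu\in B(P)$. Let $b$ satisfy (2). Then (5) has a minimizer, and every minimizer $g$ satisfies*
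$$\|g-f\|_*\le C\delta^\alpha,\qquad\alpha=\frac{\alpha_0\beta}{2(3+\beta)},$$
*where $C=C(\theta,\varphi,M,\beta)$. If $\mu$ is $\kappa$-regular, then*
$$\|g-f\|_*\le C(\theta,\varphi,\kappa)\,\delta^{1/2}.$$

The exponent $1/2$ cannot be improved by changing the algorithm or by enlarging the data band by any fixed factor.

**Proposition 2.** *Suppose $P$ has nonempty interior and $\widehat\varphi$ has compact support. There are $\kappa>0$, binary images $f,f_k$ with $\kappa$-regular edge functions in $B(P)$, and numbers $\delta_k\to0$ such that*
$$\|\varphi*(f_k-f)\|_\infty\le\delta_k,\qquad\|f_k-f\|_*\ge\delta_k^{1/2+o(1)}.$$

The data $b=\varphi*f$ satisfy (2) for both images, so any method has error at least $\frac12\|f_k-f\|_*$ on one of them.

### 5.3 The periodic case

Consider the setting of [14], where $f$ is periodic and $\mu$ is a real trigonometric polynomial of degree at most $(K,L)$, with $K,L$ positive and even. Scale the periods to $2\pi K$ and $2\pi L$. Then $P=[-\frac12,\frac12]^2$ for all $K$ and $L$, and $\Gamma$ contains at most about $(5+8\theta)^2KL$ Fourier samples.

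For periodic data, replace the spaces $PW$ by the corresponding spaces of trigonometric polynomials. Then $\mathcal T_b$ is the finite block Toeplitz matrix of [14].

**Corollary 2.** *Theorems 4 and 5 hold, under the same hypotheses, when $m$ is computed from this finite matrix and (5) is restricted to periodic $g$. The constants do not depend on $K$ or $L$.*

## 6. Discussion

An image with bandlimited edges is determined by a low-pass version whose bandwidth is a fixed multiple of that of the edges. For tame edges, the annihilating filter method inverts this map with a local accuracy that does not depend on the size of the image.

Three questions are not settled here. First, our results place the best oversampling factor between $2$ and $5$, and we do not obtain the smaller sample counts conjectured in [14] for exact periodic data. Second, the exponent in Theorem 5 for singular curves is small and is surely not optimal. Third, the proof of Theorem 1 is specific to the plane, because it uses the fact that a real curve locally separates its complexification. A real surface does not, so three-dimensional images need a different argument.

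## Appendix A. Construction of the sign interpolant

### A.1 Analytic preliminaries

We use the following form of the Ohsawa–Takegoshi theorem, due to Ohsawa [11]; see also [6, §3.9]. For a holomorphic form $\omega$ of top degree, $|\omega|^2$ denotes the measure $|\omega\wedge\bar\omega|$.

**Extension theorem.** *Let $\mathcal M$ be a Stein manifold of dimension $n\in\{1,2\}$, and let $v$ be holomorphic on $\mathcal M$ with $dv\ne0$ on $Y=\{v=0\}$. Let $\mathcal L$ be a flat Hermitian line bundle, let $\Phi$ be plurisubharmonic, and let $0<\lambda\le1$. Let $\omega$ be a holomorphic $\mathcal L$-valued $(n-1)$-form on $Y$ for which the right side below is finite. Then there is a holomorphic $\mathcal L$-valued $n$-form $\widetilde\omega$ on $\mathcal M$, equal to $\omega\wedge dv$ on $Y$, such that*
$$\int_{\mathcal M}\frac{|\widetilde\omega|^2e^{-\Phi}}{(1+|v|^2)^{1+\lambda}}\le\frac C\lambda\int_Y|\omega|^2e^{-\Phi}.$$
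*The constant $C$ is absolute.*

We also use three standard facts. Noncompact Riemann surfaces are Stein. Complements of hypersurfaces in $\mathbb C^2$ are Stein. Locally square-integrable holomorphic forms of top degree extend across analytic hypersurfaces.

The functions $\mu,\rho$ of Theorem 1 are entire. For $z=x+iy$ they satisfy
$$|\mu(z)|,\ |\partial_j\mu(z)|\le e^{\tau_P(y)},\qquad|\rho(z)|\le e^{\tau_Q(y)}.$$
Consider the smooth complex curve and the local scale
$$X=\{z\in\mathbb C^2:\mu=0,\ \rho\nabla\mu\ne0\},\qquad r(z)=|\rho(z)|\,|\nabla\mu(z)|\,e^{-\tau_{P+Q}(y)}.$$
The arcs are the components of $X\cap\mathbb R^2$. We have $r\le\sqrt2$ on $X$, and $r\le1$ at real points.

Fix $z\in X$, and divide $\mu$ and $\rho$ by the constants $e^{\tau_P(y)}$ and $e^{\tau_Q(y)}$. The resulting functions are bounded by $e^3$ on the unit ball about $z$. At $z$, the gradient of the first and the value of the second have modulus at least $r(z)/\sqrt2$.

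Cauchy's estimates and the implicit function theorem now give an absolute $c_0\in(0,1)$ with the following property. Take unitary coordinates $(t,t')$ centered at $z$, with the $t$-axis tangent to $X$. In the bidisc of radius $c_0r(z)$, the set $\{\mu=0\}$ is a graph $\Delta_z\subset X$ of slope at most $1$ over $\{|t|<c_0r(z)\}$. On $\Delta_z$, both $|\rho|$ and $|\nabla\mu|$ are within a factor $2$ of their values at $z$.

The field $V=(\partial_2\mu,-\partial_1\mu)$ is tangent to $X$. For a holomorphic form $\sigma=a(t)\,dt$ on $\Delta_z$, the slope bound and the mean value inequality give
$$\frac{|a||\nabla\mu|}{\sqrt2}\le|\sigma(V)|\le|a||\nabla\mu|,\qquad|a(0)|^2\le\frac C{r(z)^2}\int_{\Delta_z}|\sigma|^2. \tag{6}$$

### A.2 An interpolant that peaks at one point

**Lemma 1.** *Let $x_0\in X\cap\mathbb R^2$ and $r_0=r(x_0)$. There is a real function $G$ on $\mathbb R^2$, with spectrum in $2P+Q+\frac\theta2D$, such that:*

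1. $|G(x)|\le C(\theta)\,r_0^{-1}\langle x-x_0\rangle^3$ *on $\mathbb R^2$;*
2. $\varepsilon G\ge0$ *on all arcs;*
3. $\varepsilon G\ge\frac18|\rho||\nabla\mu|^2$ *on $X\cap B_{c_1r_0}(x_0)$, where $c_1>0$ is absolute.*

*Proof.* **The flat bundle.** Let $X_0$ be the component of $X$ containing $x_0$. It is invariant under complex conjugation. Let $A$ be the set of real points of $X_0$ at which $\varepsilon\rho<0$. It is a union of arcs, and hence a closed real curve in $X_0$ without boundary.

Cut $X_0$ along $A$ and reglue the trivial line bundle with the factor $-1$. This gives a flat Hermitian line bundle $\mathcal L$. Its holomorphic sections are the holomorphic functions $q$ on $X_0\setminus A$ that, near each point of $A$, extend holomorphically after their sign is reversed on one side of $A$.

Conjugation fixes the real points and exchanges the two sides of each arc. Hence $q^*(z)=\overline{q(\bar z)}$ is again a section, and $qq^*$ is a single-valued holomorphic function on $X_0$. At a real point outside $A$ it equals $|q|^2$. At a point of $A$ the two one-sided limits of $q$ are opposite, so it equals $-|q|^2$. Thus, for every section,
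$$\varepsilon\,\rho\,qq^*=|\rho||q|^2\quad\text{on }X_0\cap\mathbb R^2. \tag{7}$$

**Extension from the point to the curve.** Let $t$ be the tangential coordinate at $x_0$, regarded as an affine function on $\mathbb C^2$. Remove from $X_0$ the zeros of $t$ other than $x_0$, which form a discrete set. Apply the extension theorem with $v=t/r_0$, $\Phi=0$, $\lambda=\frac12$, and a vector $\omega\in\mathcal L_{x_0}$ of length $r_0$. After filling in the punctures, we obtain an $\mathcal L$-valued holomorphic $1$-form $\sigma$ on $X_0$ with
$$\int_{X_0}\frac{|\sigma|^2}{(1+|t|^2/r_0^2)^{3/2}}\le Cr_0^2. \tag{8}$$

On $\Delta_{x_0}$ we have $\sigma=a(t)\,dt$ with $|a(0)|=1$, and (8) gives $\int_{\Delta_{x_0}}|\sigma|^2\le Cr_0^2$. It follows that $|a|\le C$ for $|t|\le c_0r_0/2$. By Cauchy's estimate, $|a|\ge\frac12$ for $|t|\le c_1r_0$. Setting $q=\sigma(V)$ and using (6), we get
$$|q|^2\ge\tfrac18|\nabla\mu|^2\quad\text{on }X\cap B_{c_1r_0}(x_0). \tag{9}$$

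Since $|t|\le|z-x_0|$ and $r_0\le1$, inequality (8) also gives
$$\int_{X_0}|\sigma|^2\langle z-x_0\rangle^{-3}\le Cr_0^{-1}. \tag{10}$$
Apply (6) on $\Delta_z$ for an arbitrary $z\in X_0$. The factor $|\rho||\nabla\mu|$ cancels against the same factor in $r(z)$, leaving
$$|\rho(z)q(z)|\le Cr_0^{-1/2}\langle z-x_0\rangle^{3/2}e^{\tau_{P+Q}(y)}. \tag{11}$$
This bound holds uniformly up to the singular points of the curve. It also holds for $\rho q^*$, because $\rho$ is real and the bands are symmetric.

**Extension from the curve to $\mathbb C^2$.** Put $F=\rho qq^*$ on $X_0$, and $F=0$ on the other components of $X$. Let $\Omega$ be the $1$-form on $X$ defined by $\Omega\wedge d\mu=dz_1\wedge dz_2$. Then $\Omega(V)=1$, so $F\Omega=\rho q^*\sigma$ on $X_0$. With the plurisubharmonic weight
$$\Phi(z)=2\tau_{P+Q}(y)+3\log(1+|z-x_0|^2),$$
inequalities (10) and (11) yield
$$\int_X|F\Omega|^2e^{-\Phi}\le Cr_0^{-2}.$$

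Since $X$ has countably many components, there is a direction $e$ for which $\partial_e\mu$ vanishes identically on none of them. Let $\mathcal M=\mathbb C^2\setminus\{\rho\,\partial_e\mu=0\}$. Then $Y=\mathcal M\cap\{\mu=0\}$ is dense in $X$. Apply the extension theorem with the trivial bundle, $v=\mu$ and $\lambda=\theta/2$, and extend the result across the removed hypersurface. We obtain an entire function $G$, equal to $F$ on $X$, such that
$$\int_{\mathbb C^2}\frac{|G|^2e^{-\Phi}}{(1+|\mu|^2)^{1+\theta/2}}\le C(\theta)\,r_0^{-2}.$$

The mean value inequality on unit balls gives
$$|G(z)|\le C(\theta)\,r_0^{-1}\langle z-x_0\rangle^3\exp\big(\tau_{2P+Q}(y)+\tfrac\theta2|y|\big).$$
This proves assertion 1, and the Paley–Wiener–Schwartz theorem gives the stated spectrum. Finally, replace $G$ on $\mathbb R^2$ by its real part, which does not change its values on the arcs. Assertions 2 and 3 follow from (7) and (9). ∎

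### A.3 Proof of Theorem 1

By the Vitali covering lemma there are points $x_i\in X\cap\mathbb R^2$, with $r_i=r(x_i)$, such that the discs $B_{c_1r_i/5}(x_i)$ are disjoint and the discs $B_{c_1r_i}(x_i)$ cover all arcs. Let $G_i$ be given by Lemma 1 at $x_i$, and set
$$H_0=\sum_ir_i^3\,w_{x_i}G_i.$$

The $i$th term is at most $Cr_i^2\langle x-x_i\rangle^{-3}$ in modulus. Since the smaller discs are disjoint, these bounds sum to at most $C\int\langle x\rangle^{-3}dx$. The series therefore converges boundedly and locally uniformly, and $H_0\in B(2P+Q+\theta D)$ with $\|H_0\|_\infty\le C(\theta)$.

At a point $x$ of an arc, every term of $\varepsilon H_0$ is nonnegative. For some $i$ we have $x\in B_{c_1r_i}(x_i)$, and then $r_i\ge\frac14|\rho(x)||\nabla\mu(x)|$. That term alone gives
$$\varepsilon H_0(x)\ge2^{-9}|\rho(x)|^4|\nabla\mu(x)|^5.$$
Take $H=2^9H_0$. ∎

## Appendix B. Proofs of the recovery results

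We repeatedly use the following identity. If $v\in L^1$ has spectrum in $\Gamma$ and $h\in L^\infty$, then
$$\int hv\,dx=\int(\varphi*h)\,v\,dx. \tag{12}$$

### B.1 Proof of Proposition 1

Choose $\xi\in P$ of maximal length, and put
$$f=1_{\{\cos(\xi\cdot x)>1/2\}},\qquad g=\tfrac23-1_{\{\cos(\xi\cdot x)<-1/2\}}.$$
Both have edge band $P$. Their difference is a nonzero, $\pi$-periodic function of $\xi\cdot x$ with mean zero. Its spectrum lies in $\{2k\xi:k\in\mathbb Z\setminus\{0\}\}$, which is disjoint from $\lambda P$. ∎

### B.2 Proof of Theorem 2

Corollary 1 gives no information on edges along which $\nabla\mu=0$. The next lemma covers these as well.

**Lemma 2.** *Let $f$ be an image with edge band $P$, and let $u\ge0$ be a Schwartz function. If $\int f\operatorname{div}(u\Psi)\,dx=0$ for all $\Psi\in B(3P+\theta D)^2$, then $u\nabla f=0$.*

*Proof.* Let $Z_k$ be the set of real points at which the edge function $\mu$ vanishes to order exactly $k$. These sets partition $Z$. Suppose $u\nabla f\ne0$, and take the least $k$ for which the measure $u|\nabla f|$ charges $Z_k$. There is a partial derivative $\mu'$ of $\mu$, of order $k-1$, such that this measure charges $Z_k\cap\{\nabla\mu'\ne0\}$. Note that $\mu'\in B(P)$, that $\|\mu'\|_\infty\le1$, and that $\mu'=0$ on $Z_k$.

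Consider the arcs of $\mu'$, with $\rho=1$. If an arc meets $Z_k$ in a set that accumulates in the arc, then by analyticity all derivatives of $\mu$ of order less than $k$ vanish along it. Since $\nabla\mu'\ne0$, the arc then lies in $Z_k$. The other arcs meet $Z_k$ in a countable set, which $|\nabla f|$ does not charge.

Near an arc contained in $Z_k$, the function $\mu$ equals $(\mu')^k$ times a nonvanishing analytic function. So $Z$ coincides locally with this arc, and the jump of $f$ in the direction of $\nabla\mu'$ is constant along it. Apply Theorem 1 to $\mu'$, with the signs of these jumps and arbitrary signs on the remaining arcs. Put $\Psi=H\nabla\mu'$.

The field $\Psi$ vanishes on $Z_j$ for $j>k$, and $u|\nabla f|$ does not charge $Z_j$ for $j<k$. Hence $u\Psi\cdot\nabla f$ is a nonnegative, nonzero measure. Integrating by parts with cutoffs gives $-\int f\operatorname{div}(u\Psi)\,dx>0$, a contradiction. ∎

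Now let $\nu$ be an edge function of $g$, and take $u=\nu^2w_x$. For $\Psi\in B(3P+\theta D)^2$, the Schwartz field $u\Psi$ has spectrum in $\Gamma$. By (12) and the relation $\nu\nabla g=0$,
$$\int f\operatorname{div}(u\Psi)\,dx=\int g\operatorname{div}(u\Psi)\,dx=0.$$
Lemma 2, applied for every $x$, shows that $\nu\nabla f=0$. Thus $f-g$ is itself an image with edge function $\nu$.

Apply (12) and Lemma 2 to $f-g$ with $u=w_x$. This gives $\nabla(f-g)=0$. The constant $f-g$ is zero because $\widehat\varphi(0)=1$. ∎

### B.3 Proof of Theorem 3

Let $E>0$ be an upper bound for $\|\mu\nabla h\|_*+\|\varphi*h\|_\infty$, and fix scales $0<2s\le t\le1$. By (T1) and (T2), the set $\{|\mu|+|\nabla\mu|\le s\}$ lies in a locally finite union $S$ of closed discs such that, within every unit disc,
$$\operatorname{area}(S)+\operatorname{length}(\partial S)+\operatorname{length}(Z\cap S)\le Cs^\beta. \tag{13}$$
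We approximate $h$ outside $S$ by a step function, and then bound the jumps of that step function using Theorem 1.

**Local averages.** Put $\ell=s/100$ and
$$W^\pm=\{|\mu|+|\nabla\mu|>s,\ \pm\mu\ge0\}.$$
For $x\in W^\pm$, let $a^\pm(x)$ be the mean of $h$ over $A_x^\pm=B_\ell(x)\cap\{\pm\mu>0\}$. We claim that
$$\operatorname{area}\big(A^\pm_x\cap B_{\ell/2}(x)\big)\ge cs^2,\qquad\int_{A_x^\pm}|h-a^\pm(x)|\le Cs^{-1}E. \tag{14}$$

If $|\mu(x)|\ge s/2$, then $A^\pm_x=B_\ell(x)$ and $|\mu|\ge s/4$ on this disc. The claim follows from the ordinary Poincaré inequality.

Otherwise $|\nabla\mu(x)|>s/2$, and $\nabla\mu$ differs from $\nabla\mu(x)$ by at most $s/25$ on $B_{4\ell}(x)$. Use as coordinates the displacement perpendicular to $\nabla\mu(x)$ and the function $\pm\mu/|\nabla\mu(x)|$. The derivative of this map is within $2/25$ of a fixed isometry, which gives the area bound.

In these coordinates, intersect the square of side $2.2\ell$ centered at the image of $x$ with the upper half-plane. The result is a rectangle $R$ with sides comparable to $\ell$. It contains the image of $A_x^\pm$ and lies in the image of $B_{4\ell}(x)$. The weighted Poincaré inequality [2] gives
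$$\inf_{a\in\mathbb R}\int_R|h-a|\le C\int_R\operatorname{dist}(\cdot,\partial R)\,|\nabla h|.$$
Since $\operatorname{dist}(\cdot,\partial R)\le2|\mu|/s$, this proves (14).

By (14), $|a^\pm(x)-a^\pm(x')|\le Cs^{-3}E$ whenever $x,x'\in W^\pm$ and $|x-x'|\le\ell/2$. Consider a connected subset of $W^\pm$ lying in a square of side $2\pi/\theta$. Any two of its points are joined within it by a chain with steps at most $\ell/2$. In a shortest chain, nonconsecutive points are more than $\ell/2$ apart, so the chain has at most $Cs^{-2}$ points. The oscillation of $a^\pm$ on such a set is therefore at most
$$\gamma=Cs^{-5}E. \tag{15}$$

**A step function.** Fix $x_0$, and let
$$\chi(x)=\cos\frac{\theta(x_1-p_1)}2\,\cos\frac{\theta(x_2-p_2)}2.$$
Its zero set $\mathcal G$ is a square grid of side $2\pi/\theta$. Choose $p$ within $1/10$ of $x_0$ so that no grid line lies in $Z$. Then $Z\cap\mathcal G$ is discrete, and $\chi\ge\frac12$ on $B_1(x_0)$.

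On each component $U$ of the complement of $Z\cup S\cup\mathcal G$, set $\widetilde h=a^\pm(x_U)$, where $x_U$ is a point of $U$ and $\pm$ is the sign of $\mu$ on $U$. Set $\widetilde h=0$ on $S$. Then $|\widetilde h|\le2$, and $|\widetilde h-a^\pm|\le\gamma$ on each $U$.

Within a unit disc, each of the two sets $\{\pm\mu>0\}\setminus S$ has an $\ell/2$-net of at most $Cs^{-2}$ points. Summing (14) over these nets and using (13) gives
$$\|h-\widetilde h\|_*\le C(\gamma+s^\beta). \tag{16}$$

The measure $\nabla\widetilde h$ is carried by $\partial S\cup\mathcal G\cup(Z\setminus S)$. By (15), its jumps on $\mathcal G\setminus(Z\cup S)$ are at most $2\gamma$. Its part outside $Z\setminus S$ therefore has $\|\cdot\|_*$-norm at most $C(\gamma+s^\beta)$. On $Z\setminus(S\cup\mathcal G)$, its jump $\widetilde J$ in the direction of $\nabla\mu$ is within $2\gamma$ of $a^+-a^-$.

**Bounding the jumps.** Take
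$$\rho=\chi\,(|\nabla\mu|^2-s^2)\in B(2P+\theta D),$$
which is bounded by $1$. Apart from a discrete set, $Z\setminus S$ is covered by arcs on which $|\nabla\mu|>s$. Each such arc lies in one grid square, so $a^+-a^-$ oscillates by at most $2\gamma$ on it. Let $\varepsilon$ be the sign of $a^+-a^-$ at one point of the arc. Then
$$\varepsilon\widetilde J\ge|\widetilde J|-C\gamma\quad\text{almost everywhere on }Z\setminus S.$$

Choose arbitrary signs on the other arcs, take $H$ from Theorem 1, and put $\psi=w_{x_0}H\nabla\mu$. This field has spectrum in $\Gamma$, and $|\psi|+|\operatorname{div}\psi|\le C\langle x-x_0\rangle^{-3}$. By (12) and (16),
$$\Big|\int\psi\cdot\nabla\widetilde h\Big|\le\Big|\int(\varphi*h)\operatorname{div}\psi\Big|+\Big|\int(h-\widetilde h)\operatorname{div}\psi\Big|\le C(\gamma+s^\beta).$$
On $Z\setminus S$ we have $H\widetilde J\ge|H||\widetilde J|-C\gamma$. Using (T1) and the bound on the remaining part of $\nabla\widetilde h$, we conclude that
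$$\int_{(Z\setminus S)\cap B_1(x_0)}|\widetilde J|\,|\rho|^4|\nabla\mu|^6\le C(\gamma+s^\beta).$$

In $B_1(x_0)$, the weight $|\rho|^4|\nabla\mu|^6$ is at least $ct^{14}$ wherever $|\nabla\mu|>t$. By tameness, the rest of $Z$ in this disc has length at most $Ct^\beta$. Hence
$$|\nabla\widetilde h|(B_1(x_0))\le C\zeta,\qquad\zeta=t^{-14}(s^{-5}E+s^\beta)+t^\beta. \tag{17}$$

**Conclusion.** Let $h_x$ be the mean of $h$ on $B_1(x)$. By (16), (17) and the Poincaré inequality,
$$\int_{B_1(x_0)}|h-h_{x_0}|\le C\zeta.$$
This holds for every $x_0$. Comparing overlapping discs gives $|h_x-h_{x_0}|\le C\zeta\langle x-x_0\rangle$. Since $\varphi$ decays rapidly and has integral $1$, it follows that $|\varphi*h(x_0)-h_{x_0}|\le C\zeta$. Therefore $\|h\|_*\le C\zeta+CE\le C\zeta$.

For small $E$, take $s=E^{1/(5+\beta)}$ and $t=2s^{\beta/(14+\beta)}$. Then $\zeta\le CE^{\alpha_0}$. For the remaining values of $E$, the result follows from $\|h\|_\infty\le2$.

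If $\mu$ is $\kappa$-regular, take $s=\kappa/4$, $t=\kappa/2$ and $S=\emptyset$. The terms $s^\beta$ and $t^\beta$ are then absent throughout, and $\zeta\le CE$. ∎

### B.4 Proof of Theorem 4

Bernstein's inequality gives $\|\mathcal T_h\|\le C\|h\|_\infty$ for every bounded $h$. By (12), $\mathcal T_{\varphi*f}=\mathcal T_f$. Hence $\|\mathcal T_b-\mathcal T_f\|\le C\delta$, and so
$$\|\mathcal T_f\eta\|_2\le C\delta\,\|\eta\|_{\mathcal H}. \tag{18}$$

A function in the unit ball of $PW(\Lambda)$ has bounded values and bounded gradient. So (4) shows that $m\le C$ and that $m$ is Lipschitz.

For the lower bound, take $\eta=\mu w_x\in PW(\Lambda)$. By (1), $\mathcal T_f\eta=0$. Thus $\|\mathcal T_b\eta\|_2\le C\delta$ and $\|\eta\|_{\mathcal H}\le C$. Now (4) gives $m(x)\ge c|\mu(x)|$.

For the last estimate, take $\Psi$ from Corollary 1, and define
$$\mathcal N:\mathcal H\to PW(\Lambda')^2,\qquad\mathcal N\eta=w_x^2\Psi\eta.$$
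For any band $K$, multiplication by $w_x$ is a Hilbert–Schmidt operator from $PW(K)$ to $PW(K+\frac\theta2D)$, with squared norm $(2\pi)^{-2}\operatorname{area}(K)\|w\|_2^2$. The operator $\mathcal N$ is composed of the contraction $\mathcal H\to PW(\Lambda)$, two such multiplications, and multiplication by the bounded field $\Psi$. Its trace norm is therefore at most $C(\theta)$.

Apply (3) with $u=w_x^2|\eta_i|^2$ and sum over $i$. By (18),
$$\int w_x^2\,m^2|\nabla\mu|^6\,|\nabla f|\le\sum_i\langle\mathcal T_f\eta_i,\mathcal N\eta_i\rangle=\operatorname{tr}(\mathcal N^*\mathcal T_f)\le C\delta.$$
Since $w_x\ge1$ on $B_1(x)$ and $x$ is arbitrary, the theorem follows. ∎

### B.5 Proof of Theorem 5

The image $f$ is feasible for (5). By (T1), $\|\nabla f\|_*\le2M$. Split $Z$ according to whether $|\nabla\mu|>t$. Use Theorem 4 and the Cauchy–Schwarz inequality on the first part, and tameness on the second. This gives
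$$\|m\nabla f\|_*\le C\big(t^{-3}\delta^{1/2}+t^\beta\big).$$
With $t=\delta^{1/(2(3+\beta))}$, the right side is at most $C\delta^{\beta/(2(3+\beta))}$. In the regular case, take $t=\kappa/2$. The second part is then empty, and the bound is $C\delta^{1/2}$.

Taking $\eta=w_x$ in (4) and using $\|\mathcal T_b\|\le C$ shows that $m\ge c\delta$. A minimizing sequence for (5) is therefore bounded in $BV_{\rm loc}$, and has a subsequence converging in $L^1_{\rm loc}$. The constraints pass to the limit and the objective is lower semicontinuous, so a minimizer exists.

Let $g$ be a minimizer and put $h=g-f$. Then $\|h\|_\infty\le2$ and $\|\varphi*h\|_\infty\le2\delta$. By (1), Theorem 4 and minimality,
$$\|\mu\nabla h\|_*=\|\mu\nabla g\|_*\le C\|m\nabla g\|_*\le C\|m\nabla f\|_*.$$
Theorem 3 now gives both error bounds. ∎

### B.6 Proof of Proposition 2

After a dilation, it suffices to construct the example for $P=D$. Use polar coordinates $(r,\vartheta)$, and let $J_k$ denote the Bessel functions. Put
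$$\mu=\tfrac12\big(J_0(r)-\tfrac12\big),\qquad\mu_k=\mu+c\,J_k(r)\cos k\vartheta.$$

The zero set of $\mu$ is a circle of radius $R_0\approx1.52$, and $|\mu|+|\nabla\mu|$ is bounded below. The functions $J_k(r)\cos k\vartheta$ belong to $B(D)$ and are bounded by $1$. For a sufficiently small fixed $c$, all $\mu_k$ are therefore $\kappa$-regular with a common $\kappa$, and are negative for $r\ge3$. Let $f=1_{\{\mu>0\}}$ and $f_k=1_{\{\mu_k>0\}}$.

Put $a_k=J_k(R_0)\sim(R_0/2)^k/k!$. We have $|J_k(r)|\le(r/2)^k/k!$ for all $r\ge0$, and $|J_k'|\le CkJ_k$ near $R_0$ for large $k$. Hence, for large $k$, the zero set of $\mu_k$ is a radial graph
$$r=R_0+c'a_k\cos k\vartheta+O(ka_k^2),\qquad c'>0.$$
In particular, $\|f_k-f\|_*\ge ca_k$.

Writing $e_\vartheta=(\cos\vartheta,\sin\vartheta)$ and integrating in polar coordinates, we obtain, uniformly in $x$,
$$\varphi*(f_k-f)(x)=c'a_kR_0\int_0^{2\pi}\varphi(x-R_0e_\vartheta)\cos k\vartheta\,d\vartheta+O(ka_k^2).$$
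The measure $\cos k\vartheta\,d\vartheta$ on the circle has Fourier transform of modulus at most $2\pi|J_k(R_0|\xi|)|$. If $\widehat\varphi$ is supported in $AD$, the integral is therefore $O(A^ka_k)$.

We may thus take $\delta_k=C(k+A^k)a_k^2$. Since $\log(1/a_k)\sim k\log k$, we have $\delta_k=a_k^{2-o(1)}$. ∎

### B.7 Proof of Corollary 2

Average the field $\Psi$ of Corollary 1 over its translates by the period lattice in larger and larger boxes. These averages are uniformly bounded and bandlimited, so a subsequence converges locally uniformly to a periodic field. The limit has the same band and the same bound, and still satisfies $\Psi\cdot\nabla f\ge|\nabla\mu|^6|\nabla f|$.

Now repeat §B.4 on the torus with its unnormalized area measure, replacing $w$ by its periodization $w_{\rm per}$. This function is at least $1$ on the unit disc, and its $L^2$ norm over a period is bounded independently of $K$ and $L$. On the trigonometric polynomials with frequencies in a band contained in $3D$, multiplication by $w_{\rm per}$ has squared Hilbert–Schmidt norm
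$$\|w_{\rm per}\|_2^2\cdot\frac{\text{number of frequencies}}{4\pi^2KL}\le C.$$
The rest of §B.4 is unchanged. The argument of §B.5 then applies with periodic competitors, since $f$ is one of them. ∎
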